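# The asymmetric Hamiltonian p-median problem with random exponential costs: a limit law and a threshold at n/log n circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the asymptotic optimal value of the asymmetric Hamiltonian p-median problem on $n$ nodes when the arc costs are independent exponential variables of mean one and $p=o(n/\sqrt{\log n})$. In this range, a cheapest cover by exactly $p$ circuits costs asymptotically as much as the $p!$-th cheapest assignment. Both values are asymptotic, in probability, to $f(p\log n/n)$, where $f$ is obtained from an explicit distributional equation. The function $f$ is convex and strictly increasing, with $f(0)=\pi^2/6$ and $f(\gamma)\sim e^\gamma$ as $\gamma\to\infty$. Thus the classical $\pi^2/6$ limit of the asymmetric traveling salesman problem persists for $p=o(n/\log n)$ and fails when $p$ is of order $n/\log n$. For the same costs, the paper finds the expected optimal value within an absolute constant factor for every $p\le n/2$. It also shows that the linear programming bound of the PQR formulation tends to $\pi^2/6$ whenever $p=o(n)$.

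**Keywords:** Combinatorial optimization; Hamiltonian p-median; random assignment; probabilistic analysis; integrality gap.

## 1 Introduction

In the asymmetric *Hamiltonian p-median problem* (HpMP), the $n$ nodes of a directed graph are to be covered as cheaply as possible by exactly $p$ disjoint circuits, each with at least two nodes. The case $p=1$ is the asymmetric traveling salesman problem (TSP), and leaving the number of circuits free gives the assignment relaxation.

The problem goes back to Branco & Coelho (1990). Formulations and exact methods for symmetric costs were developed by Gollowitzer et al. (2014), Erdoğan et al. (2016) and Marzouk et al. (2016). Bektaş et al. (2019) treat asymmetric costs with their PQR formulation, which models separately the requirements of at most $p$ and of at least $p$ circuits, written $(\le p)$ and $(\ge p)$. They find the second requirement harder to characterize. In the asymmetric instances that they leave unsolved, $p$ is far above the number of circuits of an optimal assignment. This raises the question of how much the $(\ge p)$ requirement costs, and of what determines that cost.

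We study the question for independent exponential costs of mean one. The optimal assignment value then tends to $\pi^2/6$, as predicted by Mézard & Parisi (1985) and proved by Aldous (2001). The patching argument of Karp (1979), sharpened by Frieze & Sorkin (2007), gives the same limit for the TSP. For covers by circuits of one fixed length, the order of magnitude follows from a theorem of Frankston et al. (2021); see Federico & Larsson Danielsson (2023) for undirected graphs. We are not aware of an earlier limit law between these extremes.

Let $Z(n,p)$ be the optimal value of the HpMP and $A_i$ the cost of the $i$-th cheapest assignment. Our main result, Theorem 2, is that for $p=o(n/\sqrt{\log n})$,

$$Z(n,p)\ \sim\ A_{p!}\ \sim\ f\!\left(\frac{p\log n}{n}\right)\qquad\text{in probability}.$$

Here $f$ is a Legendre-type transform of the free energy of the random assignment problem.

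The lower bound is a counting argument: only about one permutation in $p!$ has $p$ circuits. The difficulty is to show that counting is the only obstruction, although cheap assignments overlap heavily. One can turn any assignment into $p$ circuits by changing a few arcs per circuit, but a prescribed new arc typically has a cost of the same order as an entire optimal assignment. We instead cut a random cheap assignment into short paths and reconnect them at random. A second moment estimate shows that there are enough ways of doing so for one of them to be cheap.

The paper is organized as follows. Section 2 describes the model and the results that we quote. Section 3 finds the order of the optimal value for all $p$. Section 4 counts cheap assignments, and Section 5 converts them into circuits. Section 6 completes the limit law and compares it with the PQR bound. Section 7 concludes.

## 2 The random model

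Let $V=\{1,\dots,n\}$, and let the costs $c_{ij}$, $i,j\in V$, be independent and exponential with mean one. A *matching* is a set of arcs with distinct tails (rows) and distinct heads (columns). An *assignment* is a matching with $n$ arcs, and is identified with a permutation. Loops are allowed in matchings but not in solutions of the HpMP.

We write $c(S)$ for the cost of an arc set $S$ and $N(t)$ for the number of assignments of cost at most $t$. We put $h_n=\sum_{i\le n}1/i$. Logarithms are natural, and "whp" means with probability tending to one.

### 2.1 Elementary estimates

A sum of $s$ costs is at most $t$ with probability at most $t^s/s!$. Hence

$$\mathbb E\,\#\{\text{matchings with } s \text{ arcs and cost at most } t\}\le\binom ns^2t^s. \tag{1}$$

In particular, $\mathbb EN(t)\le t^n$. Also, given $t$ and $\varepsilon>0$, there is a $\delta>0$ such that whp fewer than $e^{\varepsilon n}$ matchings have at most $\delta n$ arcs and cost at most $t$.

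The probability that a uniform permutation has $p$ cycles is the coefficient of $x^n$ in $(\sum_{i\le n}x^i/i)^p/p!$, which is at most $h_n^p/p!$. Permuting the columns at random preserves $N(t)$ and the law of $c$, and it turns each assignment into a uniform permutation. Therefore, for every $B$,

$$\Pr\big(Z(n,p)\le t,\ N(t)\le B\big)\le B\,h_n^p/p!. \tag{2}$$

We shall often *split* the costs. If $c^0,c^1,\dots$ are finitely many independent copies of $c$ and the positive rates $\lambda_0,\lambda_1,\dots$ sum to one, then the entrywise minimum of the matrices $c^h/\lambda_h$ has the law of $c$.

### 2.2 Optimal assignments and spread sets

We use two results of Aldous (2001). The first is that $\mathbb EA_1\to\pi^2/6$. The convergence also holds in probability, since the variance tends to zero (Wästlund 2005). The second is *asymptotic essential uniqueness*: for each $\delta>0$, assignments that differ from the optimal one in at least $\delta n$ rows in expectation have expected costs with limit inferior greater than $\pi^2/6$.

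A random arc set $H$ is *$\kappa$-spread* if $\Pr(S\subseteq H)\le\kappa^{-|S|}$ for every arc set $S$. Frankston et al. (2021, Theorem 1.7) prove the following, with an absolute constant $K$. If a $\kappa$-spread distribution is supported on a fixed family $\mathcal H$ of sets of size at most $b$, then

$$\mathbb E\min_{H\in\mathcal H}c(H)\le Kb/\kappa. \tag{3}$$

They state this for uniform costs. The exponential case follows because $\min(c_{ij},1)$ is at most twice the uniform variable $1-e^{-c_{ij}}$, and $\mathbb E[c_{ij}\mid\min(c_{ij},1)]\le2\min(c_{ij},1)$.

The next estimate is our basic source of spread sets.

**Proposition 1.** *Place a fixed union of disjoint cycles on $a$ points into a set of $m\ge a$ points by a uniform injection. Let $S$ be a set of $s$ arcs that covers $v$ points and forms disjoint paths and $y$ cycles. Then the image contains $S$ with probability at most $e^va^ym^{-s}\le(e^2/m)^sa^y$.*

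*Proof.* The set $S$ has $v-s+y$ components, and its preimage is determined by that of one point in each component. Each of these at most $a^{v-s+y}$ choices has probability $(m-v)!/m!\le(e/m)^v$. Now use $a\le m$ and $v\le2s$. □

## 3 The order of the optimal value

Let $k=\lfloor n/p\rfloor$, $q=(k+1)p-n$ and $a=kq$. A *balanced* solution has $q$ circuits of length $k$, which cover $a$ nodes, and $p-q$ circuits of length $k+1$.

**Theorem 1.** *For independent exponential costs of mean one and all $1\le p\le n/2$,*

$$\mathbb EZ(n,p)=\Theta\big(n^{1/(k+1)}+a^{1+1/k}/n\big),$$

*with absolute implied constants.*

*Proof.* Split the costs into two copies of rate $1/2$. By Proposition 1, a random placement of $q$ circuits of length $k$ is $n/(e^2a^{1/k})$-spread. By (3), the first copy provides such circuits at expected cost $O(a^{1+1/k}/n)$. In the same way, the second copy covers the other nodes by circuits of length $k+1$ at expected cost $O(n^{1/(k+1)})$.

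For the lower bound, observe that the $q$ shortest circuits of any solution have at most $a$ arcs in total. Indeed, either each of them has length at most $k$, or each of the others has length at least $k+1$. So for both $(b,x)=(a,q)$ and $(b,x)=(n,p)$, every solution contains $x$ circuits with at most $b$ arcs. Since $p/n\ge1/(k+1)$, it suffices to deduce that $\mathbb EZ(n,p)=\Omega(b^{1+x/b}/n)$.

The row minima give $\mathbb EZ(n,p)\ge1$, which settles the case $b^{x/b}\le e^3$. Otherwise, define $t$ by $2nt=e^{-3}b^{1+x/b}\ge b$. There are at most $(2n)^s/x!$ systems of $x$ disjoint circuits with $s$ arcs, so

$$\Pr(Z(n,p)\le t)\le\sum_{s=1}^b\frac{(2nt)^s}{s!\,x!}\le b\,e^{-2b}\frac{b^x}{x!}\le be^{-b}<\frac12 .\qquad\square$$

In particular, $\mathbb EZ(n,p)=O(n^{1/k})$ for every $p$. For $p=\lfloor xn\rfloor$ with fixed $0<x\le1/2$, the order is $n^{1/\lfloor1/x\rfloor}$.

## 4 Counting cheap assignments

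This section determines the exponential growth rate of $N(t)$. The underlying free energy was studied by Mézard & Parisi (1985), and a rectangular version was analyzed rigorously at high temperature by Talagrand (2003). We derive what we need from the monomer-dimer recursion of Heilmann & Lieb (1972), following the local approach of Bordenave et al. (2013) and Salez (2013).

### 4.1 The function f

For $\beta,z>0$, consider the distributional equation

$$X\overset{d}{=}\Big(z+\sum_{i\ge1}e^{-\beta\xi_i}X_i\Big)^{-1}, \tag{4}$$

where $(\xi_i)$ is a Poisson process of rate one on $(0,\infty)$, and the $X_i$ are copies of $X$, independent of each other and of the process. Define also

$$\Xi(\beta,z)=\sum_{M\text{ matching}}z^{2(n-|M|)}e^{-\beta nc(M)}.$$

**Proposition 2.** *Equation (4) has a nonnegative solution $X_{\beta,z}$, unique in distribution, and $n^{-1}\log\Xi(\beta,z)$ converges in probability to*

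$$\varphi(\beta,z)=2\log(1+z)+2\int_z^\infty\Big(\frac1{1+y}-\mathbb EX_{\beta,y}\Big)dy.$$

*Proof.* The map in (4) reverses stochastic order. Starting from zero, its odd iterates decrease to a law $X^+$ and its even iterates increase to a law $X^-\le X^+$. The map interchanges these two laws, and every solution lies between them. The Mecke formula for Poisson processes gives

$$1-z\,\mathbb EX^+=\mathbb E\sum_i\frac{e^{-\beta\xi_i}X_i^-}{z+\sum_je^{-\beta\xi_j}X_j^-}=\int_0^\infty\mathbb E\,\frac{e^{-\beta\xi}X^+X^-}{1+e^{-\beta\xi}X^+X^-}\,d\xi,$$

with $X^+$ and $X^-$ independent. The last expression is symmetric, so $\mathbb EX^+=\mathbb EX^-$ and the two laws coincide.

View the rows and columns as the vertices of a bipartite graph $G$ with edge weights $w_{ij}=e^{-\beta nc_{ij}}$. Then $\Xi$ gives weight $z$ to each unmatched vertex, and the ratios $R_G(v)=\Xi_{G-v}/\Xi_G$ satisfy

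$$R_G(v)=\Big(z+\sum_uw_{uv}R_{G-v}(u)\Big)^{-1}.$$

Unfold this recursion to depth $d$, with boundary value zero. The results for two consecutive depths enclose $R_G(v)$. For fixed $T$, the edges with $nc_{ij}\le T$ converge locally to a tree whose edge lengths at each vertex form a Poisson process on $[0,T]$. The other edges at a vertex have expected total weight at most $e^{-\beta T}/\beta$. Letting $n$ and then $T$ grow shows that the result for depth $d$ converges in distribution to the $d$-th iterate. Hence $\mathbb ER_G(v)\to\mathbb EX_{\beta,z}$.

Now $\partial_z\log\Xi=\sum_vR_G(v)$, and $\log\Xi-2n\log z\to0$ as $z\to\infty$. Moreover, $0\le1/z-\mathbb ER_G(v)\le1/(\beta z^3)$. Dominated convergence gives $n^{-1}\mathbb E\log\Xi\to\varphi(\beta,z)$. Finally, deleting an edge changes $\log\Xi$ by at most $w_{ij}/z^2$, so the Efron–Stein inequality gives $\operatorname{Var}\log\Xi=O(n)$. □

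As $\varphi(\beta,z)$ is nondecreasing in $z$, we may define, for $\gamma\ge0$,

$$\varphi(\beta)=\inf_{z>0}\varphi(\beta,z)=2\int_0^\infty\Big(\frac1{1+y}-\mathbb EX_{\beta,y}\Big)dy,\qquad f(\gamma)=\sup_{\beta>0}\frac{\gamma-\varphi(\beta)}{\beta}. \tag{5}$$

### 4.2 The number of assignments below a given cost

**Proposition 3.** *Let $\gamma\ge0$ and $t<f(\gamma)$. There is a $\delta>0$ such that whp $N(t)\le e^{(\gamma-\delta)n}$. If $p\log n/n\to\gamma$, then whp $Z(n,p)>t$.*

*Proof.* Choose $\beta$ and $z$ with $\beta t+\varphi(\beta,z)<\gamma$, and use $N(t)\le e^{\beta nt}\,\Xi(\beta,z)$. For $\gamma=0$ this gives $N(t)=0$ whp. For $\gamma>0$ we have $h_n^p/p!=e^{-\gamma n+o(n)}$, and (2) applies. □

Together with Theorem 1, this gives $f(\gamma)=O(e^\gamma)$, so $f$ and $\varphi$ are finite. Both are convex. Being also nondecreasing, $f$ is continuous on $[0,\infty)$.

**Proposition 4.** *If $\gamma\ge0$ and $t>f(\gamma)$, then whp $N(t)\ge e^{\gamma n}$.*

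*Proof.* Call $(t',\gamma')$ *attainable* if, for every $\delta>0$, whp at least $e^{(\gamma'-\delta)n}$ matchings have at least $(1-\delta)n$ arcs and cost at most $t'+\delta$. The attainable set is closed. It is preserved by increasing $t'$ or decreasing $\gamma'$, and it satisfies $\gamma'-t'\le\varphi(1,1)$.

We first show that it is convex, by an exchange argument in the style of Jerrum & Sinclair (1989). Given matchings $M_1$ and $M_2$, list the arcs of their symmetric difference along its alternating paths and cycles, by a rule that depends only on that set. Move these arcs one at a time to the other matching. At some step the difference of the two costs changes sign or vanishes. Delete the arc moved at that step and, if its component is a cycle, the first arc of that cycle.

This leaves two matchings, each of cost at most $(c(M_1)+c(M_2))/2$ and size at least $|M_1|+|M_2|-n-2$. They determine $(M_1,M_2)$ up to $n^{O(1)}$ choices. Hence midpoints of attainable pairs are attainable.

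Next, let $\varphi$ be differentiable at $\beta$ and put $t'=-\varphi'(\beta)$. Given $\delta$, choose $h>0$ and then $z<1$ so small that

$$\varphi(\beta\pm h,z)\le\varphi(\beta)\mp ht'+h\delta/2,\qquad\varphi(\beta,1)+2\delta\log z<\varphi(\beta).$$

Comparison with $\Xi(\beta\pm h,z)$ and $\Xi(\beta,1)$ shows that whp the terms with $|c(M)-t'|>\delta$ or $|M|<(1-\delta)n$ are an exponentially small part of $\Xi(\beta,z)$. Every other term is at most $e^{-\beta n(t'-\delta)}$. Thus $(t',\varphi(\beta)+\beta t')$ is attainable. By taking limits, for every $\beta>0$ some attainable pair satisfies $\gamma'-\beta t'=\varphi(\beta)$.

It follows that $(f(\gamma),\gamma)$ is attainable for every $\gamma\ge0$. Otherwise, a valid inequality $b_1\gamma'-b_2t'\le b_3$ with $b_1,b_2\ge0$ would cut it off. By adding a small multiple of $\gamma'-t'\le\varphi(1,1)$, we may assume that $b_1,b_2>0$. Then $\beta=b_2/b_1$ gives $\gamma-\beta f(\gamma)>\varphi(\beta)$, contrary to (5).

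It remains to complete the matchings to assignments. Take $\gamma'>\gamma$ with $f(\gamma')<t$. Split the costs with rates $1-\delta^{1/8}$ and $\delta^{1/8}$, and consider the matchings that witness $(f(\gamma'),\gamma')$ for $c^0$. Suppose that such a matching $M$ misses $u\le\delta n$ rows. Delete $u$ random arcs of $M$. Match the missing rows to the freed columns, and the freed rows to the missing columns, by independent uniform bijections.

A given set of $s$ new arcs appears with probability at most $(u/|M|)^{s/2}(e/u)^s$. By (3), the best choice has expected $c^1$-cost $O(\sqrt\delta)$. So, with probability $1-O(\delta^{1/4})$, at least half of the matchings can be completed at $c^1$-cost at most $\delta^{1/4}$.

A matching is determined by its completion and its deleted arcs. By (1), for small $\delta$ whp each completion therefore arises at most $e^{(\gamma'-\gamma)n/2}$ times. Since $\delta$ can be arbitrarily small, the result follows. □

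## 5 Turning assignments into circuits

Throughout this section, $t$ and $0<\gamma<\gamma_1$ are constants such that whp $N(t)\ge e^{\gamma_1n}$. We show that any $p\le\gamma n/\log n$ can then be achieved at cost close to $t$. Choose $\eta>0$ and $\gamma_2>\gamma$ with $\gamma_1=(1+4\eta)\gamma_2$. Split the costs into $c^0,c^1,c^2$, with rates $1-2\lambda,\lambda,\lambda$.

### 5.1 A joint cycle count

The second moment calculation will compare the cycles of two related permutations. The following result shows that there is little correlation between their numbers.

**Proposition 5.** *Let $\rho$ be a permutation of $u$ points and $F$ a set of fixed points of $\rho$. Let $g$ and $\theta$ be positive integers, and suppose that at most $D$ cycles of $\rho$ outside $F$ have length less than $g$. Let $\operatorname{cyc}_F$ count the cycles not contained in $F$. For a uniform permutation $\alpha$,*

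$$\mathbb E\,\theta^{\operatorname{cyc}_F(\alpha)+\operatorname{cyc}_F(\rho\alpha)}\le\theta^D\exp\Big(10\sqrt{u\,\theta^{1+1/g}}\Big).$$

*Proof.* Erasing the points of $F$ from the cycles of $\alpha$ leaves a uniform permutation and preserves both counts. We may thus assume that $F=\emptyset$ and $u\ge1$.

Let $W$ be a $\theta\times\theta$ matrix of independent standard complex Gaussian variables. Wick's formula gives the identity (see Hanlon et al. 1992)

$$\sum_\alpha\theta^{\operatorname{cyc}(\alpha)+\operatorname{cyc}(\rho\alpha)}=\mathbb E\prod_{C\text{ cycle of }\rho}\operatorname{tr}(WW^*)^{|C|}.$$

Let $J=(\operatorname{tr}(WW^*)^g)^{1/(2g)}$. The factor of a cycle $C$ is at most $J^{2|C|}$ if $|C|\ge g$, and at most $\theta J^{2|C|}$ otherwise. The sum is therefore at most $\theta^D\,\mathbb EJ^{2u}$.

The expected operator norm of $W$ is at most $3\sqrt\theta$, so $\mathbb EJ\le3\sqrt{\theta^{1+1/g}}$. Since $J$ is a norm bounded by the Frobenius norm, Gaussian concentration gives $\Pr(J\ge\mathbb EJ+x)\le e^{-x^2}$. Hence $\mathbb E(J-\mathbb EJ)_+^{2u}\le u!$. By Minkowski's inequality and $u!\ge(u/e)^u$,

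$$\mathbb EJ^{2u}\le u!\,\big(1+\sqrt{e/u}\;\mathbb EJ\big)^{2u}\le u!\,\exp\big(2\sqrt{eu}\;\mathbb EJ\big).$$

Dividing by $u!$ completes the proof. □

### 5.2 Weights, paths and connectors

Let $\mathcal A$ be the set of assignments of $c^0$-cost at most $t$. For $\pi\in\mathcal A$, let $e^{-I_i(\pi)}$ be the probability that a uniform member of $\mathcal A$ agrees with $\pi$ in row $i$, given that it agrees in rows $1,\dots,i-1$. Then $\sum_iI_i(\pi)=\log|\mathcal A|$. For a uniform $\pi\in\mathcal A$ and any fixed matching $M$, revealing the rows in order gives

$$\mathbb E_\pi\prod_{(i,j)\in M}\mathbf 1\{\pi(i)=j\}\,e^{I_i(\pi)}\le1, \tag{6}$$

because each factor has conditional expectation at most one.

We next truncate the $I_i$. With $x_i=1+nc^0_{i\pi(i)}$, inequality (6) for single arcs gives

$$\mathbb E_\pi\sum_ie^{I_i}x_i^{-2}\le\sum_{i,j}(1+nc^0_{ij})^{-2}.$$

The right side has mean and variance at most $n$, so whp it is at most $2n$. As $e^{I_i/3}\le e^{I_i}x_i^{-2}+x_i$, three quarters of $\mathcal A$ then satisfy $\sum_ie^{I_i/3}\le4(3+t)n$.

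Give the arc $(i,\pi(i))$ the *weight* $\min(I_i(\pi),L)$. Since $(I_i-L)_+\le3e^{(I_i-L)/3}$, a large enough constant $L$ ensures that these assignments have total weight at least $(1+3\eta)\gamma_2n$.

A uniform permutation has $h_n$ cycles on average. By the column symmetry and Markov's inequality, whp three quarters of $\mathcal A$ have at most $\log^2n$ cycles. Let $\mathcal A'$ consist of the assignments with both properties, so that $|\mathcal A'|\ge|\mathcal A|/2$.

Fix a large integer $r$. Put $\ell=\lceil\log n/(\gamma_2r)\rceil$, and let $m$ be the largest multiple of $\ell$ not exceeding $n/r-\log^2n$. In each $\pi\in\mathcal A'$, fix $m$ arc-disjoint *blocks* of $r$ consecutive arcs. A random *configuration* $\omega$ is generated as follows.

1. Choose $\pi\in\mathcal A'$ uniformly.
2. Delete the $O(\log^2n)$ arcs outside the blocks, and *cut* one uniformly chosen arc in each block, independently. The remaining arcs partition $V$ into paths with fewer than $2r$ arcs each. The $m$ paths that end at the tail of a cut arc are *active*.
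3. Choose a permutation $\alpha$ of the active paths, uniformly among those whose cycles all have length $\ell$. Join the last node of each active path $P$ to the first node of $\alpha(P)$ by an arc, called a *connector*.

This creates $m/\ell\sim\gamma_2n/\log n$ circuits. A circuit is *good* if its paths have total weight at least $(1+\eta)\log n$. Let $H(\omega)$ be the set of connectors on good circuits.

For large $r$, the active paths retain total weight at least $(1+2\eta)\gamma_2n$. Each circuit uses a uniform sample of $\ell$ of them, so its expected weight is at least $(1+2\eta)\log n$. Path weights are at most $2rL$. By the inequality of Hoeffding (1963) for sampling without replacement, a circuit fails to be good with probability $n^{-\Omega(1)}$. Thus, with probability $1-o(1)$ over $\omega$,

$$\text{at most } n/\log^2n \text{ active paths lie on circuits that are not good.} \tag{7}$$

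### 5.3 Meeting the $(\ge p)$ requirement

To find cheap connectors with (3), we need a spread much larger than their number. The next result provides it, up to a factor that we remove afterwards.

**Proposition 6.** *Let $r$ be a sufficiently large constant and $\kappa=r^{1/8}m/e^2$. Whp over $c^0$, there is a nonnegative function $Y$ with $\mathbb E_\omega Y(\omega)\le\exp(o(n/\log n))$ such that, for an independent configuration $\omega'$,*

$$\Pr_{\omega'}\big(S\subseteq H(\omega')\big)\le Y(\omega)\,\kappa^{-|S|}\qquad\text{for all }\omega\text{ and all }S\subseteq H(\omega). \tag{8}$$

*Proof.* Primes refer to $\omega'$. A *mixed circuit* alternates between $\ell$ connectors of $\omega$ and $\ell$ active paths of $\omega'$, where these paths have total $\pi'$-weight at least $(1+\eta)\log n$. Define

$$Y(\omega)=\mathbb E_{\omega'}\sum_Q\big(m\,r^{\ell/4}\big)^{|Q|},$$

where $Q$ ranges over all sets of mixed circuits, including the empty set.

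*Proof of (8).* Let $S\subseteq H(\omega)$ have $s$ arcs, and condition on $\pi'$ and its cuts. For $S\subseteq H(\omega')$ to be possible, the arcs of $S$ must join last nodes to first nodes of active paths, and every circuit that they close must be mixed. If $Q$ is the set of these circuits, Proposition 1 bounds the probability over $\alpha'$ by $(e^2/m)^sm^{|Q|}$.

Now condition only on $\pi'$, and fix a candidate $Q$. The event that its paths are active depends on the cuts in at most $2\ell|Q|$ blocks. Given this event, all tails of $S$ are tails of cut arcs with probability at most

$$r^{-(s-2\ell|Q|)_+}\le r^{-s/8}\,r^{\ell|Q|/4}.$$

Summing over $Q$ gives (8).

*Decomposing $\mathbb EY$.* Fix $\pi$, $\pi'$ and both sets of cuts, and let $P_1,\dots,P_m$ be the active paths of $\omega$. Define a partial injection $\rho$ by setting $\rho(i)=j$ if an active path of $\omega'$ runs from the first node of $P_i$ to the last node of $P_j$. Let $d$ be the size of its domain, and let $F$ be the set of $i$ for which $P_i$ is also an active path of $\omega'$. Mixed circuits correspond to cycles of $\rho\alpha$ of length $\ell$.

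A candidate $Q$ prescribes $\ell|Q|$ values of $\alpha$. Let $y(Q)$ be the number of cycles of $\alpha$ that these values close. We discard candidates that close a cycle of length other than $\ell$, so $y(Q)\le|Q|$.

Write $Q=Q_1\cup Q_2$, where $Q_1$ consists of the circuits contained in $F$. Each of these is itself a cycle of $\alpha$. By Proposition 1, the expectation over $\alpha$ of the sum defining $Y$ is at most $\Sigma_1\Sigma_2$, where

$$\Sigma_1=\sum_{Q_1}\Big(\frac{e^2r^{1/4}}m\Big)^{\ell|Q_1|}m^{2|Q_1|},\qquad\Sigma_2=\sum_{Q_2}\Big(\frac{e^2r^{1/4}}m\Big)^{\ell|Q_2|}m^{|Q_2|+y(Q_2)}.$$

*Bounding $\Sigma_1$.* Enlarge this sum by requiring only that $\pi'$ contain the arcs of the paths in $Q_1$ and give each circuit weight at least $(1+\eta)\log n$. The enlarged sum does not depend on the cuts of $\pi'$.

There are at most $m^{\ell x}/x!$ candidates with $x$ circuits. By (6), each meets the requirement with probability at most $2n^{-(1+\eta)x}$. For large $r$ we have $(e^2r^{1/4})^\ell\le n^{\eta/2}$, and so

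$$\mathbb E_{\pi'}\Sigma_1\le2\exp\big((e^2r^{1/4})^\ell m^2n^{-1-\eta}\big)\le2\exp(n^{1-\eta/2}). \tag{9}$$

*Bounding $\Sigma_2$.* Put $\theta=\lceil m2^{-\ell}\rceil$. Then $1+\theta\le n^{1-\sigma}$ for a constant $\sigma>0$ that depends on $r$. Let $g=\lceil2/\sigma\rceil$.

We claim that $\rho$ has $O(n/\log^3n)$ cycles of length less than $g$ outside $F$. Such a cycle gives two different systems of disjoint paths, one from each configuration, with the same first nodes and the same last nodes. The difference of their incidence vectors is a nonzero circulation. Its support contains a cycle, with directions ignored, of at most $4rg$ arcs of $\pi\cup\pi'$. Each arc serves at most two cycles of $\rho$ in this way.

The set $\pi\cup\pi'$ has at most $2tn/\log^3n$ arcs of $c^0$-cost above $(\log^3n)/n$. In the whole graph, the expected number of cycles of at most $4rg$ arcs that avoid such costs is a power of $\log n$, so whp there are at most $\sqrt n$. This proves the claim simultaneously for all pairs of configurations.

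Let $U$ be the union of the domain and range of $\rho$, so $|U|\le2d$. Extend $\rho$ to a permutation of $U$ by joining all its open paths into one cycle. A uniform permutation $\tilde\alpha$ of $U$ takes the values prescribed by $Q_2$ with probability at least $(2d)^{-\ell|Q_2|}$.

When it does, the circuits of $Q_2$ are counted by $\operatorname{cyc}_F(\rho\tilde\alpha)$. The $y(Q_2)$ closed cycles are counted by $\operatorname{cyc}_F(\tilde\alpha)$, since a closed cycle inside $F$ would be a circuit of $Q_2$ inside $F$. Proposition 5 now gives

$$\sum_{Q_2}(2d)^{-\ell|Q_2|}\,\theta^{|Q_2|+y(Q_2)}\le\mathbb E\,(1+\theta)^{\operatorname{cyc}_F(\rho\tilde\alpha)+\operatorname{cyc}_F(\tilde\alpha)}\le B,$$

where $\log B=O(n/\log^2n)+10n^{1-\sigma/4}=o(n/\log n)$. Using $m\le2^\ell\theta$, $y(Q_2)\le|Q_2|$ and $\ell|Q_2|\le d$, we obtain

$$\Sigma_2\le B\sum_{x\ge0}\big(8e^2r^{1/4}d/m\big)^{\ell x}\,\mathbf 1\{d\ge\ell x\}.$$

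It remains to average over the cuts of $\pi'$. The number $d$ is at most the number of nodes that end an active path in both configurations. The latter is a sum of independent Bernoulli variables with total mean at most $m/r$. Chernoff's bound gives $\Pr(d\ge\max(s,m/\sqrt r))\le(e/\sqrt r)^s$, and hence

$$\mathbb E\big[(d/m)^s\,\mathbf 1\{d\ge s\}\big]\le2(e/\sqrt r)^s.$$

If $8e^3r^{-1/4}\le1/2$, the average of $\Sigma_2$ is therefore at most $4B$, for every $\pi'$. With (9), this yields $\mathbb E_\omega Y\le8B\exp(n^{1-\eta/2})$. □

### 5.4 Meeting the $(\le p)$ requirement

We now select cheap connectors, and then merge the surplus circuits and the leftover paths.

**Proposition 7.** *Let $t$ and $0<\gamma<\gamma_1$ be constants such that whp $N(t)\ge e^{\gamma_1n}$. For every $\varepsilon>0$ and every sequence $1\le p\le\gamma n/\log n$, whp $Z(n,p)\le t+\varepsilon$.*

*Proof.* Condition $\omega$ on (7) and on $Y(\omega)\le4\mathbb EY$. Together these have probability at least $1/2$. Let $\nu(S)$ be the conditional probability that $S\subseteq H(\omega)$. If $\nu(S)>0$, then (8) applies to one of the retained configurations. Thus $\nu(S)\le8(\mathbb EY)\kappa^{-|S|}$ for every $S$.

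As in the sunflower argument of Alweiss et al. (2021), choose $S_0$ to maximize $(\kappa/2)^{|S|}\nu(S)$. Comparison with the empty set gives $2^{|S_0|}\le8\mathbb EY$, so $|S_0|=o(n/\log n)$. By maximality, conditionally on $S_0\subseteq H(\omega)$, the set $H(\omega)\setminus S_0$ is $\kappa/2$-spread. By (3), we can choose a retained configuration for which this set has expected $c^1$-cost $O(r^{-1/8})$.

Keep these connectors and all paths of that configuration. They partition $V$ into $q\ge(\gamma_2-o(1))n/\log n$ circuits, each of length at least $\ell$, and $u=o(n/\log n)$ paths. Set aside $p-1$ circuits. The other $q-p+1\ge u+2$ circuits must be joined with the paths into a single circuit.

Put $b=\lceil(q-p+1+u)/2\rceil$. Keep $b$ of these circuits and open each of the others by deleting an arc. After deleting one more arc from a path if necessary, we have $b$ circuits and $b$ paths.

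Delete a uniform arc from each of the $b$ circuits. Append the opened circuits to the paths by a uniform bijection, and arrange the resulting $b$ paths in a uniform cyclic order. This adds $2b$ arcs. Any $s$ of them determine the deleted arc in at least $s/2$ circuits. By Proposition 1 and $b\le2^b$, a given set of $s$ arcs is therefore added with probability at most $\ell^{-s/2}(2e^2/b)^s$. By (3), the best choice has expected $c^2$-cost $O(\ell^{-1/2})=o(1)$.

We obtain exactly $p$ circuits. Their cost is at most $t/(1-2\lambda)$ plus a nonnegative term of expectation $O(r^{-1/8}/\lambda)+o(1)$. Choose $\lambda$ small and then $r$ arbitrarily large, and apply Markov's inequality. □

## 6 The limit law and a comparison with the PQR formulation

### 6.1 More than n/log n circuits

When $p\log n/n\to\infty$, a more direct argument is available. It adapts the planting method of Mossel et al. (2022), keeping track of the leading constant.

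**Proposition 8.** *If $p\log n/n\to\infty$ and $p=o(n/\sqrt{\log n})$, then $Z(n,p)/n^{p/n}\to1$ and $A_{p!}/n^{p/n}\to1$ in probability.*

*Proof.* Put $\Lambda=n^{p/n}$ and $k=\lfloor n/p\rfloor$. In this range, $\Lambda\to\infty$, and each of $n^{1/k}$, $(p!)^{1/n}$ and $(p!/h_n^p)^{1/n}$ is asymptotic to $\Lambda$. The two lower bounds follow from $\Pr(Z(n,p)\le t)\le t^nh_n^p/p!$ and $\mathbb EN(t)\le t^n$.

For the upper bound, fix a small $\varepsilon>0$, put $T=e^{3\varepsilon}\Lambda$, and split the costs with rates $1-\sqrt\varepsilon$ and $\sqrt\varepsilon$. Let $\tau$ be a uniform balanced solution. Obtain $c^*$ from $c^0$ by giving each arc $(i,j)$ of $\tau$ the cost $T\xi_{ij}/n$, where the $\xi_{ij}$ are new independent exponentials of mean one. Given $\tau$, the density of $c^*$ relative to the law of $c^0$ is

$$\mathcal L_\tau=\prod_{(i,j)\in\tau}\frac nT\,e^{-(n/T-1)c^*_{ij}}.$$

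Its unconditional density $\mathcal L$ is the average of these over all balanced solutions, so $\Pr(\mathcal L\le1/n)\le1/n$. Draw $\tau'$ with probability proportional to $\mathcal L_{\tau'}$. Then $(\tau',c^*)$ has the law of $(\tau,c^*)$, and whp $c^*(\tau')\le(1+\varepsilon)T$.

We claim that whp $|\tau\cap\tau'|<\varepsilon n$. Since $k\to\infty$, whp the circuits of $\tau$ on which the $\xi_{ij}$ average less than $1-\varepsilon$ contain at most $\varepsilon^2n$ arcs. We work on this event and on $\mathcal L>1/n$.

Let $S\subseteq\tau$ have $s_1$ arcs in whole circuits and $s_2$ other arcs, with $s_1+s_2\ge\varepsilon n$. To bound the probability that $\tau\cap\tau'=S$, replace $1/\mathcal L$ by $n$ and integrate out the arcs outside $\tau$, whose factors have mean one. Proposition 1, with $v\le s_1+2s_2$, gives the bound

$$n\cdot e^{s_1+2s_2}\,n^{s_1/k}\,T^{-s_1-s_2}\,e^{-(1-\varepsilon)s_1+\varepsilon^2n+o(n)}\le e^{-\varepsilon^2n+o(n)}\big(e^{2+2\varepsilon}/T\big)^{s_2}.$$

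The sum over $S$ is at most $e^{-\varepsilon^2n+o(n)}\,2^p(1+e^{2+2\varepsilon}/T)^n=o(1)$, which proves the claim.

Consequently, whp over $c^0$, at least half of the balanced solutions $\tau$ admit a balanced $\tau'$ with $c^0(\tau'\setminus\tau)\le(1+\varepsilon)T$ and $|\tau\cap\tau'|<\varepsilon n$. Fix one such $\tau'$ for each of them. By Proposition 1, the set $\tau\cap\tau'$ is $n^{1-1/k}/(2e^2)$-spread when $\tau$ is uniform among these solutions. By (3), the cheapest of these sets has expected $c^1$-cost $O(\varepsilon\Lambda)$. Thus $Z(n,p)\le(1+O(\varepsilon^{1/4}))\Lambda$ with probability $1-O(\varepsilon^{1/4})-o(1)$, and $\varepsilon$ is arbitrary.

Finally, let $p_1=p+\lceil\varepsilon n/\log n\rceil$. We have just shown that whp $Z(n,p_1)\le e^{2\varepsilon}\Lambda$. Since $p!\,h_n^{p_1}/p_1!=e^{-\varepsilon n+o(n)}$, inequality (2) gives $N(e^{2\varepsilon}\Lambda)>p!$ whp. □

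### 6.2 The complete result

**Theorem 2.** *Let the costs be independent and exponential with mean one, and let $f$ be defined by (4) and (5). For every sequence $1\le p=o(n/\sqrt{\log n})$,*

$$\frac{Z(n,p)}{f(p\log n/n)}\to1\qquad\text{and}\qquad\frac{Z(n,p)}{A_{p!}}\to1\qquad\text{in probability.}$$

*The function $f$ is continuous, convex and strictly increasing, with $f(0)=\pi^2/6$ and $f(\gamma)\sim e^\gamma$ as $\gamma\to\infty$.*

*Proof.* Suppose first that $p\log n/n\to\gamma<\infty$. Then $p!=e^{\gamma n+o(n)}$. Propositions 3 and 4 and the continuity of $f$ give $A_{p!}\to f(\gamma)$. Together with Proposition 7, applied to constants slightly larger than $\gamma$, they also give $Z(n,p)\to f(\gamma)$. Taking $p=1$ shows that $f(0)=\pi^2/6$.

Now take any sequence $\gamma_i\to\infty$. Choose $n_i$ so large that $\gamma_i\le(\log n_i)^{1/4}$ and that, with $p_i=\lfloor\gamma_in_i/\log n_i\rfloor$, we have $Z(n_i,p_i)/f(\gamma_i)\to1$. Proposition 8 gives $Z(n_i,p_i)/e^{\gamma_i}\to1$. Hence $f(\gamma)\sim e^\gamma$, and Proposition 8 proves both limits when $p\log n/n\to\infty$. The general case follows by passing to subsequences.

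As $f$ is convex and nondecreasing, it remains only to exclude $f(\gamma)=f(0)$ for some $\gamma>0$. In that case, Proposition 4 would give whp $e^{\gamma n}$ assignments of cost at most $\pi^2/6+o(1)$. An assignment is determined by its arcs outside the optimal assignment. By (1), there is a $\delta>0$ such that whp one of them has more than $\delta n$ such arcs. Choose it when it exists, and choose the optimal assignment otherwise. The expected cost of this choice tends to $\pi^2/6$, which contradicts asymptotic essential uniqueness. □

### 6.3 The linear programming bound

The PQR formulation of Bektaş et al. (2019) uses depot variables $y_i$ and three sets of arc variables, written here as $P$, $Q$ and $R$. They represent arcs that leave a depot, enter a depot and join two clients, respectively. In the relaxation, all variables lie in $[0,1]$, the matrix $P+Q+R$ is doubly stochastic, $y_i=P(i,V)=Q(V,i)$, and $\sum_iy_i=p$. The other constraints are

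$$Q(S',i)+R(S',S)+P(i,S)\ge y_i\qquad\text{for all partitions }(S',S)\text{ of }V\setminus\{i\}, \tag{10}$$

$$P(V,S)+R(S',S)+\min\{P(i,S'),Q(S',i)\}\ge1\qquad\text{for all partitions }(S',S)\text{ of }V,\ i\in S. \tag{11}$$

Their symmetry-breaking version for asymmetric costs sets $P_{ij}=Q_{ji}=0$ for $i>j$ and imposes (10) on the partitions of $\{i+1,\dots,n\}$.

**Proposition 9.** *For independent exponential costs of mean one and $p=o(n)$, the value of this relaxation tends to $\pi^2/6$ in probability, with or without symmetry breaking.*

*Proof.* The value is at least $A_1$. For the upper bound, let $V_1=\{1,\dots,\lfloor n/2\rfloor\}$, $V_2=V\setminus V_1$ and $\mu=p/|V_1|=o(1)$. We combine three covers.

1. With weight $1-2\mu$, take an optimal tour of $V$, as $R$-arcs.
2. With weight $\mu$, take optimal tours of $V_1$ and of $V_2$, as $R$-arcs.
3. With weight $\mu$, take optimal assignments from $V_1$ to $V_2$ and back, with all nodes of $V_1$ as depots. For odd $n$, leave out node $n$ and then insert it after a fixed node of $V_2$.

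By Theorem 1, the last two covers have expected cost $O(1)$. By Theorem 2, the combination costs $\pi^2/6+o(1)$ in probability.

Only the nodes $i\in V_1$ have $y_i>0$. Each can send $\mu$ units along a $P$-arc, the tour of $V_2$ and a $Q$-arc back to itself. This gives both versions of (10), and the $P$-arcs and $Q$-arcs have the required directions.

If $S\notin\{V,V_1,V_2\}$, each cover contributes at least its weight to (11). For the third cover, this comes from the first two terms if $S$ meets $V_2$, and from the last term otherwise. For $S=V$, the first term equals $p$. Finally, the optimal tour of $V$ is uniformly distributed, so whp it enters each of $V_1$ and $V_2$ at least twice. This settles the other two cases. □

The integrality gap on these instances therefore tends to $6f(\gamma)/\pi^2$ when $p\log n/n\to\gamma$. In the range of Proposition 8, it is asymptotic to $6n^{p/n}/\pi^2$.

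## 7 Conclusions

For independent exponential costs and $p=o(n/\sqrt{\log n})$, the price of the $(\ge p)$ requirement is determined by the number of cheap assignments alone. Exactly $p$ circuits can be obtained, asymptotically, at the cost at which $p!$ assignments become available. This yields the limiting optimal value and a threshold at $n/\log n$ circuits, which the PQR relaxation does not detect.

For $p$ of order $n/\sqrt{\log n}$ or larger, we have found the order of the expected optimal value but not its leading constant. The proofs establish the existence of cheap solutions, and leave open whether a polynomial-time algorithm can attain the limit $f(\gamma)$ for $\gamma>0$.

## References

Aldous, D. J. (2001), 'The ζ(2) limit in the random assignment problem', *Random Structures & Algorithms* **18**(4), 381–418.

Alweiss, R., Lovett, S., Wu, K. & Zhang, J. (2021), 'Improved bounds for the sunflower lemma', *Annals of Mathematics* **194**(3), 795–815.

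Bektaş, T., Gouveia, L. & Santos, D. (2019), 'Revisiting the Hamiltonian p-median problem: a new formulation on directed graphs and a branch-and-cut algorithm', *European Journal of Operational Research* **276**(1), 40–64.

Bordenave, C., Lelarge, M. & Salez, J. (2013), 'Matchings on infinite graphs', *Probability Theory and Related Fields* **157**, 183–208.

Branco, I. M. & Coelho, J. D. (1990), 'The Hamiltonian p-median problem', *European Journal of Operational Research* **47**(1), 86–95.

Erdoğan, G., Laporte, G. & Rodríguez-Chía, A. M. (2016), 'Exact and heuristic algorithms for the Hamiltonian p-median problem', *European Journal of Operational Research* **253**(2), 280–289.

Federico, L. & Larsson Danielsson, J. (2023), 'Minimal H-factors and covers', preprint.

Frankston, K., Kahn, J., Narayanan, B. & Park, J. (2021), 'Thresholds versus fractional expectation-thresholds', *Annals of Mathematics* **194**(2), 475–495.

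Frieze, A. & Sorkin, G. B. (2007), 'The probabilistic relationship between the assignment and asymmetric traveling salesman problems', *SIAM Journal on Computing* **36**(5), 1435–1452.

Gollowitzer, S., Gouveia, L., Laporte, G., Pereira, D. L. & Wojciechowski, A. (2014), 'A comparison of several models for the Hamiltonian p-median problem', *Networks* **63**(4), 350–363.

Hanlon, P. J., Stanley, R. P. & Stembridge, J. R. (1992), 'Some combinatorial aspects of the spectra of normally distributed random matrices', *Contemporary Mathematics* **138**, 151–174.

Heilmann, O. J. & Lieb, E. H. (1972), 'Theory of monomer-dimer systems', *Communications in Mathematical Physics* **25**, 190–232.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* **58**, 13–30.

Jerrum, M. & Sinclair, A. (1989), 'Approximating the permanent', *SIAM Journal on Computing* **18**(6), 1149–1178.

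Karp, R. M. (1979), 'A patching algorithm for the nonsymmetric traveling-salesman problem', *SIAM Journal on Computing* **8**(4), 561–573.

Marzouk, A. M., Moreno-Centeno, E. & Üster, H. (2016), 'A branch-and-price algorithm for solving the Hamiltonian p-median problem', *INFORMS Journal on Computing* **28**(4), 674–686.

Mézard, M. & Parisi, G. (1985), 'Replicas and optimization', *Journal de Physique Lettres* **46**(17), 771–778.

Mossel, E., Niles-Weed, J., Sun, N. & Zadik, I. (2022), 'A second moment proof of the spread lemma', preprint.

Salez, J. (2013), 'Weighted enumeration of spanning subgraphs in locally tree-like graphs', *Random Structures & Algorithms* **43**(3), 377–397.

Talagrand, M. (2003), 'An assignment problem at high temperature', *Annals of Probability* **31**(2), 818–848.

Wästlund, J. (2005), 'The variance and higher moments in the random assignment problem', *Linköping Studies in Mathematics* **8**.
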